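\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{Sharp spectral gap and Talagrand concentration\\ for the symmetric lasso diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract:}
This paper concerns the probability measures on $\R^d$ with density proportional to $e^{-F(x)-\|x\|_1}$, where $F$ is even and convex. Up to scaling, they include the invariant law of the lasso diffusion $dx=-\{A^\top(Ax-y)+\mu\sgn(x)\}dt+\eps\,dw$ when $y=0$. We prove that their Poincar\'e constant is at most $4$, its value for $F=0$. This answers a question of Barthe and Klartag. For $F$ of class $C^2$ we prove more: the Brascamp--Lieb inequality holds with the matrix $\nabla^2F+\frac14I$. We also show that all these measures satisfy Talagrand's two-level concentration inequality with universal constants. For $y=0$, the spectral gap of the diffusion is therefore at least $\mu^2/(2\eps^2)$, for every matrix $A$ and every $\eps>0$. For arbitrary $y$ we deduce bounds that depend on $A$ and $y$ only through the minimum of the lasso objective.}

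\section{Introduction}

Fix an $n\times d$ matrix $A$, a vector $y\in\R^n$ and a number $\mu>0$. The lasso \cite{Ti} minimizes the convex function
\[
U(x)=\tfrac12\|Ax-y\|^2+\mu\|x\|_1,
\]
where $\|\cdot\|$ is the Euclidean norm. We put $U_*=\min U$. Adding a Brownian noise to the gradient flow of $U$ gives the lasso diffusion
\begin{equation}\label{sde}
dx^\eps=-\{A^\top(Ax^\eps-y)+\mu\sgn(x^\eps)\}dt+\eps\,dw .
\end{equation}
It is reversible for the probability measure $p^\eps$ with density proportional to $e^{-2U/\eps^2}$.

The Poincar\'e constant $C_P(p)$ of a probability measure $p$ is the least $C$ such that $\var_p(g)\le C\int\|\nabla g\|^2dp$ for all locally Lipschitz $g\in L^2(p)$. The spectral gap of \eqref{sde} is $\lambda^\eps=\eps^2/(2C_P(p^\eps))$. It is the best rate in the estimate $\var_{p^\eps}(P^\eps_tg)\le e^{-2\lambda^\eps t}\var_{p^\eps}(g)$ for the semigroup.

Dermoune, Es-Sebaiy and Ouknine \cite{DEO} studied the large deviations of \eqref{sde}, following \cite{BDE}. They also bounded $C_P(p^\eps)$ by four times the trace of the covariance matrix. That bound loses a factor $2d$ already for $A=0$, and large deviations suggest a better one. Take $y=0$. Staying near a point $x\ne0$ costs $\frac12\operatorname{dist}(0,\partial U(x))^2$ per unit of time, and the infimum of this cost is $\mu^2/2$, whatever $A$ is. One therefore expects $\lambda^\eps\sim\mu^2/(2\eps^2)$ as $\eps\to0$. We shall prove that this value is a lower bound at every noise level and in every dimension.

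After scaling, the problem concerns the measures
\begin{equation}\label{pF}
p_F(dx)=\frac1Z\,e^{-F(x)-\|x\|_1}dx,\qquad F:\R^d\to\R\ \text{ even and convex}.
\end{equation}
For $F=0$ this is the product Laplace measure, whose Poincar\'e constant is $4$. Motivated by the lasso and by a question of Gadat, Barthe and Klartag \cite[Section 1]{BK} asked whether $F=0$ maximizes $C_P(p_F)$ among nonnegative quadratic forms. They proved $C_P(p_F)\le C\log d$ for all even convex $F$ and $d\ge2$, and $C_P(p_F)\le4$ when $F$ is even in each coordinate separately. They also noted that the analogous comparison fails by a factor $d$ for the uniform measure on a cube.

The Kannan--Lov\'asz--Simonovits (KLS) conjecture has now been proved \cite{BKL,BaK}: every log-concave $p$ satisfies $C_P(p)\le C\|\mathrm{Cov}(p)\|_{op}$. Since $\mathrm{Cov}(p_F)\le 2I$ by the correlation inequality of \cite{ENT}, this removes the logarithm. The KLS constant is at least $4$, so this argument cannot give a bound below $8$ and does not decide the question. Our first theorem decides it, for all even convex $F$ and without using KLS.

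\begin{theorem}\label{T1}
Let $F:\R^d\to\R$ be even and convex.

1) We have $C_P(p_F)\le4$.

2) Suppose that $F$ is $C^2$. Let $D$ be a matrix with $d$ columns such that
\[
K(x)=\nabla^2F(x)+\tfrac14D^\top D
\]
is positive definite for all $x$. Let $p$ be the probability measure with density proportional to $e^{-F(x)-\|Dx\|_1}$. Then, for every locally Lipschitz $g\in L^2(p)$,
\begin{equation}\label{BL}
\var_p(g)\le\int\langle K^{-1}\nabla g,\nabla g\rangle\,dp .
\end{equation}
\end{theorem}

The Hessian of $\|Dx\|_1$ vanishes almost everywhere. Under symmetry it nevertheless enters the Brascamp--Lieb inequality \cite{BrL} as the constant matrix $\frac14D^\top D$. The Gaussian and Laplace measures show that neither coefficient in $K$ can be increased. Taking for $D$ the incidence matrix of a graph covers total variation penalties and the continuous solid-on-solid model with zero boundary values.

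A Poincar\'e inequality only gives exponential tails. For the product Laplace measure, Talagrand \cite{Ta} proved a much stronger inequality, with a Gaussian regime. Our second theorem extends it to all the measures \eqref{pF}, however strongly the coordinates interact. From now on $C$ and $c$ denote positive universal constants.

\begin{theorem}\label{T2}
Let $F:\R^d\to\R$ be even and convex. Let $g$ be Lipschitz, with $\|\nabla g\|\le a$ and $\max_i|\partial_ig|\le b$ almost everywhere. Then, for all $r>0$,
\[
p_F\Big(\Big|g-\int g\,dp_F\Big|\ge r\Big)\le2\exp\Big\{-c\min\Big(\frac{r^2}{a^2},\frac rb\Big)\Big\}.
\]
\end{theorem}

The KLS theorem gives the exponent $r/a$ here. Bounds of the type in Theorem \ref{T2} are predicted by the stronger infimum convolution conjecture of Lata\l a and Wojtaszczyk \cite{LW}, of which we know no proof.

For the diffusion we obtain the following statement, in which $B_1$ and $B_2$ are the unit balls of $\|\cdot\|_1$ and $\|\cdot\|$.

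\begin{corollary}
Let $A$ be any matrix and let $\mu,\eps>0$.

1) If $y=0$, then $\lambda^\eps\ge\dfrac{\mu^2}{2\eps^2}+\lambda_{\min}(A^\top A)$, and $\eps^2\lambda^\eps\to\mu^2/2$ as $\eps\to0$.

2) For every $y$ we have $\lambda^\eps\ge c\,\mu^2\eps^2/(\eps^2+U_*)^2$. Up to the value of $c$, this is the best bound that depends only on $\mu$, $\eps$ and $U_*$.

3) For every $y$, every Borel set $S$ with $p^\eps(S)\ge1/2$ and every $r\ge\eps^2+2U_*$,
\[
p^\eps\Big(S+\frac C\mu\big(\eps\sqrt r\,B_2+rB_1\big)\Big)\ge1-e^{-r/\eps^2}.
\]
\end{corollary}

Earlier estimates for Bayesian regression posteriors \cite{CG,LZ,CQ} treat them as perturbations of a simpler measure. In \cite{LZ,CQ} this is a product measure, which costs a power of the dimension. We compare instead with the measure at $y=0$.

As in \cite{ENT,BK}, we write the Laplace density as a mixture of Gaussian densities. This leads to inequalities with the unbounded weights $1+|x_i|$, which are the source of the logarithm in \cite{BK}. We apply Bochner's identity to weighted gradients, so that only ratios of the weights remain. Theorem \ref{T1} then reduces to a sharp Hardy inequality for each hyperplane $\{x_i=0\}$ on which the drift jumps. Weighted forms of Bochner's identity appear in \cite{Kl,ABJ}. The Stein kernel that we use comes from the moment map, which is also the basis of the proof of KLS in \cite{MM}.

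\section{Preliminary results}

We use the same letter for a measure and its density. Unless stated otherwise, $F$ is even, convex and $C^2$, and $p=p_F$. We write $H(\cdot|\cdot)$ for relative entropy, and we recall the entropy inequality $\int f\,d\rho\le H(\rho|\gamma)+\log\int e^fd\gamma$.

\medskip
I) We call a probability density \emph{admissible} if it has the form $\gamma(s)=q(s)e^{-\|s\|^2/2}$ with $q\ge0$ continuous, even and log-concave. We call it \emph{regular} if in addition $q$ is positive and $C^2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use three known results.

\begin{itemize}
\item[(a)] (Bakry and Ledoux \cite{BaL}; see also \cite{Ca}.) If $\gamma$ is admissible and $S$ has finite perimeter, then the perimeter of $S$ weighted by $\gamma$ is at least $\mathcal I(\gamma(S))$, where $\mathcal I=\phi\circ\Phi^{-1}$.

\item[(b)] (Fathi \cite[Section 2]{Fa}; this holds for centered densities $e^{-W}$ with $\nabla^2W\ge I$.) If $\gamma$ is regular, there is a measurable field of symmetric matrices $T$, with $0\le T\le I$, such that
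\[
\int s_if\,d\gamma=\int\langle T\e_i,\nabla f\rangle\,d\gamma
\]
for all $i$ and all Lipschitz $f$ with compact support. Here $(\e_i)$ is the canonical basis.

\item[(c)] (Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}.) If $\gamma$ is regular and $f\in L^2(\gamma)$ is smooth and even, then $\var_\gamma(f)\le\frac12\int\|\nabla f\|^2d\gamma$.
\end{itemize}

II) For $t\in\R$ and $\kappa>0$ we have the classical formula
\begin{equation}\label{mix}
\sqrt{\frac2\pi}\int_0^\infty\exp\Big(-\frac{t^2}{2\sigma^2}-\frac{\kappa^2\sigma^2}2\Big)d\sigma=\frac{e^{-\kappa|t|}}\kappa .
\end{equation}
Hence $p$ is the law of $x$ under the probability measure $\PP$ on $\R^d\times(0,\infty)^d$ with density proportional to
\[
\exp\Big(-F(x)-\sum_i\frac{x_i^2}{2\sigma_i^2}-\frac{\|\sigma\|^2}2\Big).
\]
We denote its expectation by $\E$, and we put
\[
\omega_i=1+|x_i|,\qquad\|\xi\|_\omega^2=\sum_j\omega_j\xi_j^2 .
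\]
Given $x$, the $\sigma_i$ are independent, and
\begin{equation}\label{mom}
\E[\sigma_i^2|x]=\omega_i,\qquad
\E[e^{\sigma_i^2/4}|x]\le\sqrt2\,e^{|x_i|/2},\qquad
\E[\sigma_i|x]=\sqrt{2/\pi}\ \text{ if }x_i=0 .
\end{equation}
The first formula follows by differentiating \eqref{mix} at $\kappa=1$, and the second by taking $\kappa^2=1/2$. The third holds because $\sigma_i$ is half-normal when $x_i=0$.

Given $\sigma$, the vector $x$ has the density
\[
p_\sigma(x)=\frac1{Z(\sigma)}\exp\Big(-F(x)-\sum_i\frac{x_i^2}{2\sigma_i^2}\Big),
\]
and $s=(x_i/\sigma_i)_i$ has a regular density $\gamma_\sigma$. The density of $\sigma$ is proportional to $Z(\sigma)e^{-\|\sigma\|^2/2}$.

\medskip
III) We need an eigenvalue bound with a boundary term on a hyperplane. Its proof follows the level set method of Bossel and Daners \cite{Da}, which was applied to the Gaussian measure in \cite{ChG}.

\begin{lemma}\label{robin}
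If $\gamma$ is admissible and $h$ is Lipschitz with compact support, then for each $i$
\[
\frac12\int h^2d\gamma\le\int\|\nabla h\|^2d\gamma+\frac52\int_{\{s_i=0\}}h^2\gamma\,d\mathcal H^{d-1}.
\]
\end{lemma}

\begin{proof}
For $r\ge0$ put $z=r+\frac12$ and $u(r)=5/(8z)$. Then
\[
-u'+ru-u^2=\frac{15}{64z^2}-\frac5{16z}+\frac58\ge\frac{25}{48}>\frac12 .
\]
Define $k(m)=u(\Phi^{-1}(1-m))$ for $0<m\le\frac12$, and $k(0)=0$. This function is increasing and at most $5/4$. Multiplying the last display by $\phi$ and integrating over $[\Phi^{-1}(1-m),\infty)$ gives
\begin{equation}\label{k}
k(m)\mathcal I(m)-\int_0^mk(v)^2dv\ge\frac m2,\qquad0\le m\le\tfrac12 .
\end{equation}

We may assume $h\ge0$. The half-space $\Omega=\{s_i>0\}$ has measure $1/2$. For $t\ge0$ put
\[
S_t=\Omega\cap\{h>t\},\qquad m(t)=\gamma(S_t),\qquad\beta(t)=k(m(t)).
\]
Let $P_1(t)$ and $P_0(t)$ be the $\gamma$-weighted areas of $\Omega\cap\{h=t\}$ and of $\partial\Omega\cap\{h\ge t\}$. By (a), $P_1(t)+P_0(t)\ge\mathcal I(m(t))$ for almost every $t$. The decreasing rearrangement $h^*$ of $h$ on $\Omega$ satisfies $m(h^*(v))\le v$, so
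\[
\int_{S_t}\beta(h)^2d\gamma\le\int_0^{m(t)}k(v)^2dv .
\]
We now use $\|\nabla h\|^2\ge2h\beta(h)\|\nabla h\|-h^2\beta(h)^2$, the coarea formula, the bound $\beta\le5/4$ and \eqref{k}. They give
\begin{align*}
\int_\Omega\|\nabla h\|^2d\gamma+\frac54\int_{\partial\Omega}h^2\gamma\,d\mathcal H^{d-1}
&\ge\int_0^\infty2t\Big\{\beta(t)\big(P_1(t)+P_0(t)\big)-\int_{S_t}\beta(h)^2d\gamma\Big\}dt\\
&\ge\int_0^\infty t\,m(t)\,dt=\frac12\int_\Omega h^2d\gamma .
\end{align*}
Adding the same inequality for $\{s_i<0\}$ proves the lemma.
\end{proof}

\section{Hardy inequality at the discontinuity}

Put $J_i(h)=\int_{\{x_i=0\}}h^2p\,d\mathcal H^{d-1}$. The next inequality is the main step towards Theorem \ref{T1}.

\begin{proposition}
For each $i$ and each $h\in C_c^\infty(\R^d)$,
\begin{equation}\label{hardy}
\frac14\,\E[h^2]\le\E\Big[\sum_j\frac{\omega_j}{\omega_i}(\partial_jh)^2\Big]+2J_i(h).
\end{equation}
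\end{proposition}

\begin{proof}
Write $G=\|\nabla h\|_\omega^2/\omega_i$. We prove one inequality that is efficient away from the hyperplane and one that is efficient near it. Their sum will be \eqref{hardy}.

1) If $0\le T\le I$, then $\|2T-I\|_{op}\le1$, and so $\langle T\e_i,\xi\rangle\le\frac12(\xi_i+\|\xi\|)$. Let $f(x)$ be Lipschitz with compact support. Applying (b) to $\gamma_\sigma$ and multiplying by $\sigma_i$ gives
\[
\E[x_if|\sigma]\le\frac12\,\E\Big[\sigma_i^2\partial_if+\sigma_i\Big(\sum_j\sigma_j^2(\partial_jf)^2\Big)^{1/2}\,\Big|\,\sigma\Big].
\]
We take expectations and then condition on $x$. The Cauchy--Schwarz inequality and \eqref{mom} yield
\[
\E[x_if]\le\E[\Psi(\nabla f)],\qquad\Psi(\xi)=\tfrac12\big(\omega_i\xi_i+\sqrt{\omega_i}\,\|\xi\|_\omega\big).
\]
For each $x$, the function $\Psi$ is nonnegative and sublinear, and $\Psi(\e_i)=\omega_i$.

Let $\chi_\eta(t)=\max(-1,\min(1,t/\eta))$ and take $f=\chi_\eta(x_i)h^2/\omega_i$. With $\xi=\sgn(x_i)\nabla(h^2/\omega_i)$, sublinearity gives $\Psi(\nabla f)\le\chi_\eta'(x_i)h^2+\Psi(\xi)$. Letting $\eta\to0$, we obtain
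\begin{equation}\label{far0}
\E\Big[\Big(1-\frac1{\omega_i}\Big)h^2\Big]\le2J_i(h)+\E[\Psi(\xi)] .
\end{equation}

To estimate $\Psi(\xi)$, put $v_j=\sgn(x_i)\sqrt{\omega_j/\omega_i}\,\partial_jh$, so that $\|v\|^2=G$. Then
\[
\Psi(\xi)=\tfrac12(z_i+\|z\|),\qquad z=2hv-\frac{h^2}{\omega_i}\,\e_i .
\]
Thus $\Psi(\xi)=\langle\nu,z\rangle$ for some vector $\nu$ with $\|\nu-\frac12\e_i\|=\frac12$. Such a vector satisfies $\nu_i=\|\nu\|^2\le1$. Hence
\[
\Psi(\xi)\le2\|\nu\|\,|h|\sqrt G-\|\nu\|^2\frac{h^2}{\omega_i}
\le
\begin{cases}
\omega_iG&\text{if }\omega_i\le2,\\[2pt]
2G+\big(\frac12-\frac1{\omega_i}\big)h^2&\text{if }\omega_i>2 .
\end{cases}
\]
Inserting this in \eqref{far0}, we get
\begin{equation}\label{far}
\E\Big[\min\Big(1-\frac1{\omega_i},\frac12\Big)h^2\Big]\le\E[\min(\omega_i,2)\,G]+2J_i(h).
\end{equation}

2) The function
\[
\zeta=\Big(\frac1{\omega_i}-\frac12\Big)_+=\frac{(1-|x_i|)_+}{2(1+|x_i|)}
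\]
is continuous and even, and equals $1/2$ on the hyperplane. It is log-concave, because $\log\frac{1-t}{1+t}$ is concave and decreasing on $[0,1)$. So $\zeta\gamma_\sigma$ is admissible after normalization. In the variable $x$, Lemma \ref{robin} reads
\[
\E[\zeta h^2|\sigma]\le2\,\E\Big[\zeta\sum_j\sigma_j^2(\partial_jh)^2\,\Big|\,\sigma\Big]+\frac52\,\sigma_i\int_{\{x_i=0\}}h^2p_\sigma\,d\mathcal H^{d-1}.
\]
We integrate in $\sigma$ and use \eqref{mom}. Since $\pi>25/8$, we have $\frac52\sqrt{2/\pi}<2$. Therefore
\begin{equation}\label{near}
\E\Big[\Big(\frac1{\omega_i}-\frac12\Big)_+h^2\Big]\le\E[(2-\omega_i)_+\,G]+2J_i(h).
\end{equation}
The sum of \eqref{far} and \eqref{near} is $\frac12\E[h^2]\le2\E[G]+4J_i(h)$, which is \eqref{hardy}.
\end{proof}

\section{Spectral gap: lower bound}

In this section we prove Theorem \ref{T1}.

\subsection{The case $D=I$}

For a vector field $\theta$ put
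\[
\delta\theta=\langle\nabla F+\sgn(x),\theta\rangle-\operatorname{div}\theta .
\]
If $\theta\in H^1$ has compact support and $g$ is locally Lipschitz, then $\E[g\,\delta\theta]=\E\langle\nabla g,\theta\rangle$. For $\theta\in C_c^\infty$ we have Bochner's identity
\begin{equation}\label{bochner}
\E[(\delta\theta)^2]=\E\Big[\sum_{i,j}\partial_j\theta_i\,\partial_i\theta_j\Big]+\E\langle\nabla^2F\,\theta,\theta\rangle+2\sum_iJ_i(\theta_i).
\end{equation}
To check it, replace $|x_i|$ by $\sqrt{x_i^2+\eta^2}$ and integrate by parts twice. As $\eta\to0$, the second derivative of this function tends to twice the Dirac mass at $0$.

Let $M(\theta)$ be the matrix with entries $M_{ij}=\sqrt{\omega_j/\omega_i}\,\partial_j\theta_i$. With the Hilbert--Schmidt norm,
\[
\sum_{i,j}\partial_j\theta_i\,\partial_i\theta_j=\operatorname{tr}(M^2)=\|M\|_{HS}^2-\tfrac12\|M-M^\top\|_{HS}^2 .
\]
Summing \eqref{hardy} over $i$, with $h=\theta_i$, gives $\frac14\E\|\theta\|^2\le\E\|M\|_{HS}^2+2\sum_iJ_i(\theta_i)$. So \eqref{bochner} implies
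\begin{equation}\label{coer}
\E\langle K\theta,\theta\rangle\le\E[(\delta\theta)^2]+\tfrac12\,\E\|M-M^\top\|_{HS}^2,\qquad K=\nabla^2F+\tfrac14I .
\end{equation}
By density, \eqref{coer} holds for every $\theta\in H^1$ with compact support.

We now choose a field for which $M$ is symmetric. Let $g\in L^2(p)$ be locally Lipschitz, with $\E g=0$ and $\mathcal E:=\E\langle K^{-1}\nabla g,\nabla g\rangle<\infty$. Consider the closed form $\E\|\nabla f\|_\omega^2$, on the functions $f\in L^2(p)\cap H^1_{loc}$ for which it is finite. Let $N$ be the associated nonnegative self-adjoint operator. Its kernel consists of the constants. For $\kappa>0$ put
\[
f=(\kappa+N)^{-1}g,\qquad\theta_i=\omega_i\partial_if .
\]
The function $f$ solves weakly the equation $-\sum_i\partial_i(p\,\omega_i\partial_if)=p\,Nf$, whose coefficients are positive and locally Lipschitz. Hence $f\in H^2_{loc}$ by \cite[Theorem 8.8]{GT}. It follows that $\theta\in H^1_{loc}$ and $\delta\theta=Nf$. For $i\ne j$ we have $M_{ij}(\theta)=\sqrt{\omega_i\omega_j}\,\partial_{ij}f$, so $M(\theta)$ is symmetric.

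Take $\chi\in C_c^\infty$ equal to $1$ near $0$, and put $\chi_R=\chi(\cdot/R)$. Define $u_i=\sqrt{\omega_i}\,\partial_if$ and $v_i=\sqrt{\omega_i}\,\partial_i\chi_R$. Then
\[
M(\chi_R\theta)=\chi_RM(\theta)+uv^\top,\qquad\delta(\chi_R\theta)=\chi_RNf-\langle u,v\rangle .
\]
We have $\E\|u\|^2<\infty$ and $\sup\|v\|^2=O(1/R)$. Thus, as $R\to\infty$, the antisymmetric part of $M(\chi_R\theta)$ tends to $0$ and $\delta(\chi_R\theta)$ tends to $Nf$, both in $L^2(p)$. By integration by parts and Cauchy--Schwarz,
\[
\big(\E[g\,\delta(\chi_R\theta)]\big)^2\le\mathcal E\;\E\langle K\chi_R\theta,\chi_R\theta\rangle .
\]
Using \eqref{coer} and letting $R\to\infty$, we get $(\E[g\,Nf])^2\le\mathcal E\,\E[(Nf)^2]$. Since $g$ is orthogonal to the kernel of $N$, the spectral theorem gives $Nf\to g$ in $L^2(p)$ as $\kappa\to0$. Hence $\E[g^2]\le\mathcal E$, which is \eqref{BL} for $D=I$.

This proves assertion 1) when $F$ is $C^2$. For a general even convex $F$, convolve $F$ with an even smooth approximate identity of compact support. The resulting functions are even, convex, at least $F$, and converge to $F$ pointwise. Dominated convergence gives assertion 1).

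\subsection{General $D$}

Rescaling the coordinates gives \eqref{BL} for every positive diagonal $D$. Let now $D$ have $l$ rows, and let $k\ge1$ and $\eta>0$. We apply the diagonal case on $\R^d\times\R^l$ to the potential
\[
F(x)+\frac k2\|z-Dx\|^2+\eta\|x\|_1+\|z\|_1 .
\]
The quadratic form of the corresponding matrix, at the vector $(\xi,\xi')$, is
\[
\langle\nabla^2F\,\xi,\xi\rangle+k\|\xi'-D\xi\|^2+\frac{\eta^2}4\|\xi\|^2+\frac14\|\xi'\|^2\ \ge\ \frac{4k}{4k+1}\,\langle K\xi,\xi\rangle .
\]
So the marginal law of $x$ satisfies \eqref{BL} with the extra factor $1+1/(4k)$. Its density with respect to $p$ is proportional to
\[
e^{-\eta\|x\|_1}\int e^{\|Dx\|_1-\|Dx+t/\sqrt k\|_1}\prod_{j=1}^l\phi(t_j)\,dt .
\]
This function is bounded uniformly in $x$, $k$ and $\eta$, and it tends to $1$ as $k\to\infty$ and $\eta\to0$. Dominated convergence completes the proof of Theorem \ref{T1}. \qed

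\section{Deviation probabilities: upper bound}

In this section we prove Theorem \ref{T2}. We put $\bar g(\sigma)=\E[g|\sigma]$, and we treat $g-\bar g$ and $\bar g$ separately.

\subsection{Fluctuations at fixed scales}

Let $\alpha(t)=\min(t^2,|t|)$. The next lemma strengthens the quadratic transport inequality for regular densities. The gain comes from the Jacobian term, which we keep as in \cite{CE} and then combine with (b).

\begin{lemma}\label{transport}
Let $\gamma$ be regular, and let $\rho=e^f\gamma$ be a probability density with $f$ smooth and bounded. Let $s+\theta(s)$ be the Brenier map from $\gamma$ to $\rho$, and let $\rho_t$ be the image of $\gamma$ under $s+t\theta(s)$. Then $H(\rho_t|\gamma)\le H(\rho|\gamma)$ for $0\le t\le1$, and
\[
\int\sum_i\big\{\theta_i^2+\alpha(s_i\theta_i)\big\}d\gamma\le C\,H(\rho|\gamma).
\]
\end{lemma}

\begin{proof}
Both densities are positive and $C^2$ on $\R^d$, so the Brenier map is a $C^1$ diffeomorphism \cite{CF}. The matrix $\nabla\theta$ is symmetric, with eigenvalues $\lambda_k>-1$ and orthonormal eigenvectors $o_k$. Put
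\[
j_t(s)=\log\frac{\gamma(s+t\theta)}{\gamma(s)}+\sum_k\log(1+t\lambda_k).
\]
This function is concave in $t$, with $j_0=0$ and with $j_1=-f(s+\theta)$ bounded. By change of variables, $H(\rho_t|\gamma)=-\int j_t\,d\gamma$. The first assertion follows from $j_t\ge tj_1$.

As $t\downarrow0$, the ratio $j_t/t$ increases to the derivative $j_0'$. Since $\int j_t\,d\gamma\le0$, monotone convergence gives $\int j_0'\,d\gamma\le0$. Since $\nabla^2(-\log\gamma)\ge I$, we also have
\[
j_0'-j_1\ge\tfrac12\|\theta\|^2+\sum_k\big(\lambda_k-\log(1+\lambda_k)\big).
\]
With $\lambda-\log(1+\lambda)\ge\alpha(\lambda)/4$, this yields
\begin{equation}\label{deficit}
\int\Big\{\frac12\|\theta\|^2+\frac14\sum_k\alpha(\lambda_k)\Big\}d\gamma\le H(\rho|\gamma).
\end{equation}

Let $\psi(t)=t^2/\sqrt{1+t^2}$. Then $\alpha\le\sqrt2\,\psi$, $|\psi'|\le2$ and $(\psi')^2\le4\psi$. Consider the field
\[
u_i=\frac{s_i\theta_i^2}{\sqrt{1+s_i^2\theta_i^2}},\qquad\text{for which}\quad s_iu_i=\psi(s_i\theta_i).
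\]
Its Jacobian matrix is $Q+R\,\nabla\theta$, where $Q$ and $R$ are diagonal, $0\le Q_{ii}\le\theta_i^2$ and $R_{ii}=\psi'(s_i\theta_i)$. Since $|u_i|\le|\theta_i|$, the bound \eqref{deficit} shows that $u\in L^2(\gamma)$ and $\nabla u\in L^1(\gamma)$. So (b) applies to each $u_i$, by a cutoff. Summing over $i$ gives
\[
\int\sum_i\psi(s_i\theta_i)\,d\gamma=\int\Big\{\operatorname{tr}(TQ)+\sum_k\lambda_k\langle To_k,Ro_k\rangle\Big\}d\gamma
\le\int\Big\{\|\theta\|^2+\sum_k|\lambda_k|\,\|Ro_k\|\Big\}d\gamma .
\]
As $\|Ro_k\|\le2$, we have $|\lambda_k|\,\|Ro_k\|\le\frac18\|Ro_k\|^2+2\alpha(\lambda_k)$. Moreover,
\[
\sum_k\|Ro_k\|^2=\sum_iR_{ii}^2\le4\sum_i\psi(s_i\theta_i).
\]
Absorbing this term in the left side, which is finite, we obtain
\[
\int\sum_i\psi(s_i\theta_i)\,d\gamma\le\int\Big\{2\|\theta\|^2+4\sum_k\alpha(\lambda_k)\Big\}d\gamma .
\]
We conclude by \eqref{deficit}.
\end{proof}

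\begin{lemma}\label{cond}
There is a universal $b_0>0$ with the following property. If $g$ is smooth and bounded, with $\|\nabla g\|\le a$ and $\max_i|\partial_ig|\le b_0$, then $\E[e^{g(x)-\bar g(\sigma)}]\le e^{Ca^2}$.
\end{lemma}

\begin{proof}
Let $\QQ$ be the probability measure proportional to $e^{g-\bar g}\,\PP$, and put $H=H(\QQ|\PP)<\infty$. Then
\begin{equation}\label{gibbs}
\log\E[e^{g-\bar g}]=\int(g-\bar g)\,d\QQ-H .
\end{equation}
Draw $\sigma$ from its law under $\QQ$, and then draw $s$ from $\gamma_\sigma$. Let $s+\theta$ be the Brenier map from $\gamma_\sigma$ to the conditional law of $(x_i/\sigma_i)_i$ under $\QQ$. By uniqueness and stability of Brenier maps, it can be chosen measurably in $\sigma$. Write $\mathbf E$ for the expectation in this construction, and put $X_i^t=\sigma_i(s_i+t\theta_i)$.

By Lemma \ref{transport} and the chain rule for entropy, the law of $(X^t,\sigma)$ has entropy at most $H$ with respect to $\PP$, and
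\begin{equation}\label{cost}
\mathbf E\sum_i\big\{\theta_i^2+\alpha(s_i\theta_i)\big\}\le CH .
\end{equation}
Define $r_i(x)=\partial_ig(x)/b_0\in[-1,1]$ and $Y_i(x,\sigma)=\sigma_i^2\mathbf 1_{\{\sigma_i^2>4|x_i|\}}$. We have
\begin{equation}\label{path}
\int(g-\bar g)\,d\QQ=\mathbf E[g(X^1)-g(X^0)]=b_0\int_0^1\mathbf E\sum_ir_i(X^t)\,\sigma_i\theta_i\;dt .
\end{equation}

Evaluate $r_i$ and $Y_i$ at $(X^t,\sigma)$. If $Y_i=0$, then $\sigma_i\le4|s_i+t\theta_i|$, so $|\sigma_i\theta_i|\le4|s_i\theta_i|+4\theta_i^2$. If $Y_i>0$, then $|r_i\sigma_i\theta_i|\le r_i^2Y_i+\theta_i^2$. Since $|r_iz|\le r_i^2+\alpha(z)$ for all real $z$, in both cases
\begin{equation}\label{point}
|r_i\sigma_i\theta_i|\le4\big\{r_i^2+\alpha(s_i\theta_i)+\theta_i^2\big\}+r_i^2Y_i .
\end{equation}

It remains to bound the last term. We have $e^{Y_i/8}\le1+e^{\sigma_i^2/4-|x_i|/2}$. So \eqref{mom} gives $\E[e^{Y_i/8}|x]\le1+\sqrt2<e$. By conditional independence and Jensen's inequality,
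\[
\E\Big[\exp\Big(\frac18\sum_ir_i^2Y_i\Big)\,\Big|\,x\Big]\le\exp\Big(\sum_ir_i^2\Big)\le e^{a^2/b_0^2}.
\]
The entropy inequality, applied to the law of $(X^t,\sigma)$, now gives $\mathbf E\sum_ir_i^2Y_i\le8(H+a^2/b_0^2)$. Together with \eqref{cost}, \eqref{path} and \eqref{point}, this shows that
\[
\int(g-\bar g)\,d\QQ\le C_1b_0\,(H+a^2/b_0^2),
\]
where $C_1$ does not depend on $b_0$. We take $b_0=1/C_1$ and use \eqref{gibbs}.
\end{proof}

\subsection{Fluctuations of the scales}

\begin{lemma}\label{scales}
Let $\sigma,\sigma'\in(0,\infty)^d$, and put
\[
\bar\sigma=\frac{\sigma+\sigma'}2,\qquad\Delta=\log\frac{Z(\bar\sigma)^2}{Z(\sigma)Z(\sigma')} .
\]
Then $\Delta\ge0$ and $H(p_\sigma|p_{\bar\sigma})\le C\Delta$.
\end{lemma}

\begin{proof}
Regard $\log Z$ as a function of $(\log\sigma_i)_i$. Its partial derivatives are $\int s_i^2d\gamma_\sigma$. Its second derivative in the direction $\xi$ is
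\[
\var_{\gamma_\sigma}\Big(\sum_i\xi_is_i^2\Big)-2\sum_i\xi_i^2\int s_i^2d\gamma_\sigma,
\]
which is nonpositive by (c). This concavity is the (B) theorem of \cite{CFM}. With $m_i=\int s_i^2d\gamma_{\bar\sigma}$, it gives
\begin{equation}\label{B}
L(\tau):=\log\frac{Z(\tau)}{Z(\bar\sigma)}\le\sum_im_i\log\frac{\tau_i}{\bar\sigma_i},\qquad\tau\in(0,\infty)^d .
\end{equation}
Write $\sigma_i=\bar\sigma_i(1+\beta_i)$ and $\sigma_i'=\bar\sigma_i(1-\beta_i)$, with $|\beta_i|<1$. Since $\Delta=-L(\sigma)-L(\sigma')$, the bound \eqref{B} implies
\begin{equation}\label{B2}
\Delta\ge\sum_im_i\beta_i^2,\qquad-L(\sigma)=\Delta+L(\sigma')\le\Delta-\sum_im_i\beta_i .
\end{equation}

Define $\tau$ by $\tau_i^{-2}=\frac76\sigma_i^{-2}-\frac16\bar\sigma_i^{-2}$. This is positive because $\sigma_i<2\bar\sigma_i$. Then $\log(\tau_i/\bar\sigma_i)=k(\beta_i)$, where
\[
k(\beta)=-\tfrac12\log\Big(\tfrac76(1+\beta)^{-2}-\tfrac16\Big).
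\]
The function $k$ is smooth and bounded above on $(-1,1]$, with $k(0)=0$ and $k'(0)=7/6$. So $k(\beta)\le\frac76\beta+C\beta^2$ on this interval. By Jensen's inequality, \eqref{B} and \eqref{B2},
\[
H(p_\sigma|p_{\bar\sigma})\le6\log\int\Big(\frac{p_\sigma}{p_{\bar\sigma}}\Big)^{1/6}dp_\sigma=6L(\tau)-7L(\sigma)\le7\Delta+6C\sum_im_i\beta_i^2\le(7+6C)\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By truncating and mollifying $g$, and by mollifying $F$, we may assume that $g$ is smooth and bounded and that $F$ is $C^2$. Suppose first that $b\le b_0$. Put
\[
V_\pm(\sigma)=\log\E[e^{\pm(g-\bar g)}|\sigma]\ge0 .
\]
Lemma \ref{cond} gives $\E[e^{V_\pm}]\le e^{Ca^2}$. Apply the entropy inequality to $p_\sigma$ and to $p_{\sigma'}$, with reference measure $p_{\bar\sigma}$. By Lemma \ref{scales}, there is a universal $\eta\in(0,1]$ such that
\[
\bar g(\sigma)-\bar g(\sigma')\le H(p_\sigma|p_{\bar\sigma})+H(p_{\sigma'}|p_{\bar\sigma})+(V_++V_-)(\bar\sigma)\le\frac\Delta\eta+(V_++V_-)(\bar\sigma).
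\]
The density $\varrho$ of $\sigma$ satisfies $\varrho(\sigma)\varrho(\sigma')\le e^{-\Delta}\varrho(\bar\sigma)^2$. Therefore
\[
(e^{\eta\bar g}\varrho)(\sigma)\;(e^{-\eta\bar g}\varrho)(\sigma')\le\big\{(e^{(V_++V_-)/2}\varrho)(\bar\sigma)\big\}^2 .
\]
The Pr\'ekopa--Leindler inequality on $(0,\infty)^d$ yields
\[
\E[e^{\eta\bar g}]\,\E[e^{-\eta\bar g}]\le\big(\E[e^{(V_++V_-)/2}]\big)^2\le\E[e^{V_+}]\,\E[e^{V_-}]\le e^{2Ca^2}.
\]
By Jensen's inequality, $\E[e^{\eta(\bar g-\E g)}]\le e^{2Ca^2}$ and $\E[e^{\eta(g-\bar g)}]\le e^{Ca^2}$. Cauchy--Schwarz then gives $\E[e^{\eta(g-\E g)/2}]\le e^{3Ca^2/2}$.

For general $b$, we apply this to multiples of $g$. With new universal constants,
\[
\E[e^{t(g-\E g)}]\le e^{Ct^2a^2}\qquad\text{for }|t|\le c/b .
\]
Markov's inequality, optimized in $t$, proves the theorem.
\end{proof}

\section{Formulation for the lasso diffusion}

We now prove the Corollary. The change of variables $x=\frac{\eps^2}{2\mu}x'$ turns $2U/\eps^2$ into
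\[
\tfrac12\|A'x'-y'\|^2+\|x'\|_1,\qquad A'=\frac\eps{\sqrt2\,\mu}A,\quad y'=\frac{\sqrt2}\eps\,y .
\]
The minimum of this function is $m=2U_*/\eps^2$. If $p'$ is the law of $x'$, then $\lambda^\eps=2\mu^2/(\eps^2C_P(p'))$.

\medskip
a) \emph{The case $y=0$.} Apply Theorem \ref{T1} to $p^\eps$, with $F=\|Ax\|^2/\eps^2$ and $D=2\mu\eps^{-2}I$. Then $K=2\eps^{-2}A^\top A+\mu^2\eps^{-4}I$, and the lower bound in 1) follows.

For the limit, take $g=e^{tx_1'}$ with $0<t<1/2$. As $\eps\to0$ we have $A'\to0$, so dominated convergence gives
\[
\liminf_{\eps\to0}C_P(p')\ge\frac1{t^2}\Big(1-\frac{1-4t^2}{(1-t^2)^2}\Big).
\]
The right side tends to $4$ as $t\to1/2$. This proves 1).

\medskip
b) \emph{Comparison with the symmetric measure.} We use a transference argument of the kind developed in \cite{BM}. Let $\hat x$ be a minimizer of the rescaled objective, and put $z=y'-A'\hat x$. Thus $m=\frac12\|z\|^2+\|\hat x\|_1$. Let $\tilde p$ be the law of $x'-\hat x$, and let $p=p_F$ with $F(x)=\frac12\|A'x\|^2$. Then $\tilde p$ is proportional to $e^fp$, where
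\[
f(x)=\langle z,A'x\rangle+\|x\|_1-\|x+\hat x\|_1,\qquad|f(x)-\langle z,A'x\rangle|\le\|\hat x\|_1 .
\]
Under each $p_\sigma$, the vector $A'x$ is centered Gaussian with covariance at most $I$. Hence $\E[e^{2f}]\le e^{2\|z\|^2+2\|\hat x\|_1}$ and $\E[e^f]\ge e^{-\|\hat x\|_1}$. It follows that $\E[(\tilde p/p)^2]\le e^{4m}$, and so
\begin{equation}\label{transfer}
\tilde p(S)\le e^{2m}\,p(S)^{1/2}\qquad\text{for every Borel set }S .
\end{equation}

Let $g$ be $1$-Lipschitz. By \eqref{transfer} and Theorem \ref{T2}, with $a=b=1$, we have $\int|g-\E g|\,d\tilde p\le C(1+m)$. E.~Milman \cite{Mi} proved that every log-concave probability measure $\tilde p$ satisfies
\[
C_P(\tilde p)\le C\sup_{g\ 1\text{-Lipschitz}}\Big(\int\Big|g-\int g\,d\tilde p\Big|\,d\tilde p\Big)^2 .
\]
Thus $C_P(p')=C_P(\tilde p)\le C(1+m)^2$, which is the bound in 2).

\medskip
c) \emph{Optimality.} For $U_*=0$, take $A=0$ and $y=0$. Now fix $v>0$, and take $n=1$, $d=2$, $A=(k,k)$ and $y=kv/\mu+\mu/(2k)$. For large $k$ we have $U_*=v$. As $k\to\infty$, the law of $x_1$ under $p^\eps$ converges to the law with density proportional to
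\[
\exp\big\{-2\mu\eps^{-2}\big(|t|+|t-v/\mu|\big)\big\}.
\]
This density is at most $\mu/(v+\eps^2/2)$, so its variance is at least $(v+\eps^2/2)^2/(12\mu^2)$. Testing with $g=x_1$ gives
\[
\limsup_{k\to\infty}\lambda^\eps\le\frac{24\,\mu^2\eps^2}{(\eps^2+v)^2}.
\]
This completes the proof of 2).

\medskip
d) \emph{Enlargement of sets.} Put $t=r/\eps^2\ge1+m$, and suppose that $\tilde p(S)\ge1/2$. Let $g$ be the distance to $S$ for the norm with unit ball $\sqrt t\,B_2+tB_1$. Theorem \ref{T2} applies with $a=t^{-1/2}$ and $b=1/t$. By \eqref{transfer}, for a large enough universal $R$,
\[
\tilde p(|g-\E g|\ge R)\le\sqrt2\,e^{2m-ctR/2}\le e^{-t}<\tfrac12 .
\]
Since $g=0$ on $S$, this forces $\E g<R$. Hence $\tilde p(g<2R)\ge1-e^{-t}$. Returning to the variable $x$ gives 3). \qed

\begin{thebibliography}{99}\small

\bibitem{ABJ} M. Arnaudon, M. Bonnefont, A. Joulin, Intertwinings and generalized Brascamp--Lieb inequalities, Rev. Mat. Iberoam. 34 (2018).

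\bibitem{BaL} D. Bakry, M. Ledoux, L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Invent. Math. 123 (1996).

\bibitem{BaK} K. Balasubramanian, S. Kasiviswanathan, A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures, arXiv:2610.07728.

\bibitem{BK} F. Barthe, B. Klartag, Spectral gaps, symmetries and log-concave perturbations, Bull. Hellenic Math. Soc. 64 (2020); arXiv:1907.01823.

\bibitem{BM} F. Barthe, E. Milman, Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems, Comm. Math. Phys. 323 (2013).

\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{BDE} M. Bou\'e, P. Dupuis, R. S. Ellis, Large deviations for small noise diffusions with discontinuous statistics, Probab. Theory Related Fields 116 (2000).

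\bibitem{BrL} H. J. Brascamp, E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976).

\bibitem{Ca} L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm. Math. Phys. 214 (2000).

\bibitem{CG} P. Cattiaux, A. Guillin, Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems, arXiv:2101.11257.

\bibitem{ChG} F. Chiacchio, N. Gavitone, The Faber--Krahn inequality for the Hermite operator with Robin boundary conditions, Math. Ann. 384 (2022).

\bibitem{CE} D. Cordero-Erausquin, Transport inequalities for log-concave measures, quantitative forms, and applications, Canad. J. Math. 69 (2017).

\bibitem{CF} D. Cordero-Erausquin, A. Figalli, Regularity of monotone transport maps between unbounded domains, Discrete Contin. Dyn. Syst. 39 (2019).

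\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, J. Funct. Anal. 214 (2004).

\bibitem{CQ} J. Cui, Q. Qin, Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods, arXiv:2512.20041.

\bibitem{Da} D. Daners, A Faber--Krahn inequality for Robin problems in any space dimension, Math. Ann. 335 (2006).

\bibitem{DEO} A. Dermoune, K. Es-Sebaiy, Y. Ouknine, Large deviation for lasso diffusion process, arXiv:1610.00194.

\bibitem{ENT} A. Eskenazis, P. Nayar, T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, Ann. Probab. 46 (2018).

\bibitem{Fa} M. Fathi, Stein kernels and moment maps, Ann. Probab. 47 (2019).

\bibitem{GT} D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

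\bibitem{Kl} B. Klartag, Poincar\'e inequalities and moment maps, Ann. Fac. Sci. Toulouse Math. 22 (2013).

\bibitem{LW} R. Lata\l a, J. O. Wojtaszczyk, On the infimum convolution inequality, Studia Math. 189 (2008).

\bibitem{LZ} H. Lee, K. Zhang, Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression, arXiv:2412.07999.

\bibitem{Mi} E. Milman, On the role of convexity in isoperimetry, spectral gap and concentration, Invent. Math. 177 (2009).

\bibitem{MM} Presenting a simple proof of the KLS theorem via the moment map, arXiv:2612.30976.

\bibitem{Ta} M. Talagrand, A new isoperimetric inequality and the concentration of measure phenomenon, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1469, Springer, 1991.

\bibitem{Ti} R. Tibshirani, Regression shrinkage and selection via the lasso, J. Roy. Statist. Soc. Ser. B 58 (1996).

\end{thebibliography}

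\end{document}
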